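\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bq}{\mathbf q}
\newcommand{\bh}{\mathbf h}
\newcommand{\vm}{v_{\rm mul}}
\newcommand{\vs}{v_{\rm sym}}

\title{A Sharp Banach Theorem for $\ell_1$-Regularized Rank-$1$ Approximation to Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Banach's theorem, a symmetric tensor has a symmetric best rank-$1$ approximation. This fails under $\ell_1$-regularization. It is shown that symmetry can be restored, with no loss in the objective value, by dividing the regularization parameter by a constant that depends only on the order $d$. For $d=2$, $d=3$ and all sufficiently large $d$, the best constant is exactly the Lebesgue constant $\Lambda_d\sim\frac2\pi\log d$ of Chebyshev interpolation. For every $d$ it lies between $\Lambda_d$ and $2\Lambda_d$. The latter bound is achieved by a deterministic algorithm that takes linear time for fixed $d$.
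\end{abstract}

\section{Introduction}

Sparse rank-$1$ approximation describes a data tensor by the outer product of $d$ sparse vectors. Many data tensors, such as moments, cumulants and adjacency tensors of hypergraphs, are symmetric. All their modes refer to the same variables, so one wants a single sparse vector in place of $d$ different ones.

Without sparsity, this requirement costs nothing: a symmetric multilinear form attains its largest absolute value over unit vectors on the diagonal \cite{banach}. The result is closely tied to Bernstein-type inequalities \cite{kellogg,cs}, and it was reproved for tensor approximation in \cite{friedland,zlq}. Constructive versions appear in \cite{chlz,pst}, and the possible nonsymmetric maximizers were characterized in \cite{cr}. These results do not control the $\ell_1$ norm of the symmetric solution. The polarization formula, which is the usual way of rounding a multilinear relaxation \cite{hlz}, does control it, but it guarantees only a fraction $d!/d^d$ of the value.

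Mao and Yang \cite{my}, modifying a model of Allen \cite{allen}, maximize the multilinear form minus a sum of $\ell_1$ penalties over unit spheres. Their algorithms return $d$ vectors that need not agree on symmetric input. This paper asks what remains of Banach's theorem in their model; we have not found the question in the literature. We prove that the symmetric model recovers the whole optimal value once its regularization parameter is divided by a constant $C_d$, and that the best constant satisfies
\begin{equation}\label{eq:Lambda}
\Lambda_d\le C_d\le2\Lambda_d,\qquad
\Lambda_d:=\frac1d\sum_{k=0}^{d-1}\csc\frac{(2k+1)\pi}{2d}=\frac2\pi\log d+O(1).
\end{equation}
Moreover, $C_2=\Lambda_2=\sqrt2$, $C_3=\Lambda_3=5/3$, and $C_d=\Lambda_d$ for all large $d$. The number $\Lambda_d$ is the Lebesgue constant of interpolation at the $d$ Chebyshev nodes \cite{rivlin}.

We absorb one factor at a time, as in the classical derivation of Banach's theorem from the Bernstein--Szeg\H{o} inequality, and we use M.~Riesz's interpolation formula \cite{riesz} for each step. What is new is the control of the $\ell_1$ norm along this process. The exact constant for large $d$ also needs cancellation between steps. It comes from a quantitative form of the theorem of Carando and Rodr\'iguez \cite{cr} that norm-attaining tuples are coplanar.

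Sect.~\ref{sec:model} states the models and the main theorem. Sect.~\ref{sec:alg} contains the algorithm and the proofs. Sect.~\ref{sec:ex} gives examples, and Sect.~\ref{sec:con} concludes.

{\bf Notation.} $\|\cdot\|$ is the Euclidean norm, and $\phi(\x):=\|\x\|_1$. For given $\x_1,\x_2,\ldots$ we put $w_j:=\phi(\x_j)$ and $W:=\sum_jw_j$. The product $\x_1\cdots\x_m$ is the symmetrization of $\x_1\circ\cdots\circ\x_m$, so vectors multiply like linear polynomials. For a symmetric tensor $\A$ of order $d$, $\A\x_1\cdots\x_d:=\langle\A,\x_1\circ\cdots\circ\x_d\rangle$ is a linear function of this product. With fewer than $d$ vectors, the same notation means partial contraction. We put $\kappa_m:=\Lambda_m/m$. The letter $c$ denotes positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

\section{$\ell_1$-Regularized Rank-$1$ Approximation to Symmetric Tensors}\label{sec:model}

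Let $\A\in\R^{n\times\cdots\times n}$ be symmetric of order $d\ge2$. With a common parameter $\omega\ge0$, the model of \cite{my} is
\begin{equation}\label{eq:mul}
\vm(\omega):=\max_{\|\x_1\|=\cdots=\|\x_d\|=1}\ \A\x_1\cdots\x_d-\omega\sum_{j=1}^d\|\x_j\|_1 .
\end{equation}
Restricting it to symmetric rank-$1$ tensors $\pm\z\circ\cdots\circ\z$ gives
\begin{equation}\label{eq:sym}
\vs(\omega):=\max_{\|\z\|=1}\ |\A\z^d|-d\omega\|\z\|_1 .
\end{equation}
Clearly $\vs(\omega)\le\vm(\omega)$. Banach's theorem is the equality at $\omega=0$; for $\omega>0$ the inequality can be strict (Sect.~\ref{sec:ex}). Let $C_d$ be the infimum of all $C>0$ such that
\[
\vm(\omega)\le\vs(\omega/C)\qquad\text{for all }n,\ \A\text{ and }\omega .
\]

\begin{theorem}\label{th:main}
For every $d\ge2$, $\Lambda_d\le C_d\le2\Lambda_d$. There is an absolute constant $d_0$ such that $C_d=\Lambda_d$ for $d=2$, $d=3$ and all $d\ge d_0$.
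\end{theorem}

This is the combination of Theorems \ref{th:alg}--\ref{th:large} below.

\section{Symmetrization Algorithm and Sharp Bounds}\label{sec:alg}

We first remove the tensor from the problem. A \emph{decomposition} of a product $P$ of $m$ vectors is a finite sum $P=\sum_i\lambda_i\z_i^m$ with unit \emph{nodes} $\z_i$, not necessarily distinct. Its \emph{mass} is $\sum_i|\lambda_i|$ and its \emph{cost} is $\sum_i|\lambda_i|\phi(\z_i)$. If the mass is one, we regard the $|\lambda_i|$ as probabilities and write $P=\E\,\sigma\z^m$ with $\sigma=\pm1$.

If $\x_1\cdots\x_d$ has a decomposition of mass one and cost at most $CW/d$, then
\begin{equation}\label{eq:reduce}
\vs(\omega/C)\ge\E\Big[|\A\z^d|-\frac{d\omega}C\phi(\z)\Big]\ge\A\x_1\cdots\x_d-\omega W .
\end{equation}
To prove $C_d\le C$, it thus suffices to find such a decomposition for all unit $\x_j$.

Two operations will be used. \emph{Padding} with a unit vector $\bu$ adds $t\bu^m-t\bu^m$; it raises a smaller mass to one and adds at most $\phi(\bu)$ to the cost. For \emph{substitution}, let $P$ have a decomposition of mass $M$ and cost $K$. Suppose that for each node $\z$, the product $\z^mQ$ has one of mass at most $M'$ and cost at most $\alpha\phi(\z)+\beta$. Then $PQ$ has one of mass at most $MM'$ and cost at most $\alpha K+\beta M$.

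For unit vectors $\y,\x$ at angle $\theta\in(0,\pi)$, write $\x=\cos\theta\,\y+\sin\theta\,\y^\perp$ and $\z(\psi):=\cos\psi\,\y+\sin\psi\,\y^\perp$. Then
\begin{equation}\label{eq:ab}
\z(\psi)=a\y+b\x,\qquad a=\frac{\sin(\theta-\psi)}{\sin\theta},\quad b=\frac{\sin\psi}{\sin\theta}.
\end{equation}
For $0\le k<m$ define
\[
\psi_k:=\frac{\theta+k\pi}m,\qquad p_k:=\frac{\sin^2\theta}{m^2\sin^2\psi_k},\qquad L_m(\theta):=\frac1m\sum_{k=0}^{m-1}\frac{\sin\theta}{\sin\psi_k}.
\]
The first identity below is Riesz's formula with a phase shift.

\begin{lemma}\label{lem:riesz}
For $m\ge2$, $\y^{m-1}\x=\sum_k(-1)^kp_k\z(\psi_k)^m$. This decomposition has mass one, and its random node $\z=a\y+b\x$ satisfies
\[
\E\z\z^\top=\frac{m-1}m\y\y^\top+\frac1m\x\x^\top,\qquad \E|a|\le\sqrt{\frac{m-1}m},\qquad \E|b|=\frac{L_m(\theta)}m .
\]
\end{lemma}
\begin{proof}
As $\sin^2\theta=\sin^2m\psi_k$, Fej\'er's identity gives $p_k=\frac1m\sum_{|j|<m}(1-\frac{|j|}m)e^{2\ii j\psi_k}$. Summing over roots of unity, we get
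\begin{equation}\label{eq:fourier}
\sum_kp_ke^{-2\ii l\psi_k}=1-\frac lm+\frac lme^{-2\ii\theta},\qquad0\le l\le m.
\end{equation}
Put $\zeta=(\y-\ii\y^\perp)/2$, so that $\z(\psi)=e^{\ii\psi}\zeta+e^{-\ii\psi}\bar\zeta$. Since $(-1)^ke^{\ii m\psi_k}=e^{\ii\theta}$, multiplying \eqref{eq:fourier} by $\binom mle^{\ii\theta}$ equates the coefficients of $\zeta^{m-l}\bar\zeta^l$ in the asserted identity. The case $l=0$ gives the mass. The case $l=1$ gives $\E\z\z^\top$, because $\z(\psi)\z(\psi)^\top$ is affine in $(\cos2\psi,\sin2\psi)$. By linear independence of $\y$ and $\x$, $\E a^2=(m-1)/m$, which bounds $\E|a|$. The value of $\E|b|$ follows from \eqref{eq:ab}.
\end{proof}

If $\x=\pm\y$, we use the single node $\y$ and set $a=1-1/m$, $b=\pm1/m$, $L_m=1$. The moment relations above and the next lemma remain valid. The bound $L_m\le\Lambda_m$ in that lemma is classical.

\begin{lemma}\label{lem:leb}
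$\Lambda_m$ is increasing in $m$, and $L_m(\theta)\le\min\{\Lambda_m,\ \Lambda_m\sin\theta+3\cos^2\theta\}$.
\end{lemma}
\begin{proof}
Put $s=2\theta/\pi-1$. Insert $\pi/\sin\psi=\int_\R e^{\psi t/\pi}(1+e^t)^{-1}dt$ into the definition of $L_m$, sum the geometric series, and set $t=2mu$. This gives
\[
\frac{L_m(\theta)}{\sin\theta}=\frac2\pi\int_0^\infty\frac{\tanh mu}{\tanh u}\,\cosh su\,\frac{du}{\cosh u}.
\]
At $s=0$ this equals $\Lambda_m$, which therefore increases. The function $\tanh mu/\tanh u$ is nonincreasing and $\cosh su$ is nondecreasing. Chebyshev's integral inequality for the probability density $2/(\pi\cosh u)$ yields $L_m\le\Lambda_mL_1=\Lambda_m$. Next, integrating the power series termwise,
\[
\frac{L_m(\theta)}{\sin\theta}-\Lambda_m\le\frac2\pi\int_0^\infty\frac{\cosh su-1}{\sinh u}\,du=\frac4\pi\sum_{k\ge1}\sum_{j\ge0}\frac{s^{2k}}{(2j+1)^{2k+1}}\le\frac6\pi\,\frac{s^2}{1-s^2}.
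\]
Finally, use $\sin\theta\le\frac\pi2(1-s^2)$ and $|s|\le|\cos\theta|$.
\end{proof}

The \emph{sequential decomposition} of a product $\x_1\cdots\x_s$ of unit vectors starts from $\x_1$ and absorbs $\x_2,\ldots,\x_s$ by Lemma \ref{lem:riesz} and substitution. It has mass one. Let $\theta_m$ be the angle between $\x_m$ and the preceding random node, and recall that $L_1\equiv1$. Induction gives
\begin{equation}\label{eq:seq}
\E\z\z^\top=\frac1s\sum_{j=1}^s\x_j\x_j^\top,\qquad \E\phi(\z)\le\sum_{m=1}^s\frac{\E L_m(\theta_m)}{\sqrt{ms}}\,w_m .
\end{equation}
If the factors are sorted so that $w_1\le\cdots\le w_s$, then Chebyshev's sum inequality and $\sum_{m\le s}m^{-1/2}\le2\sqrt s$ give
\begin{equation}\label{eq:sorted}
\sum_{m=1}^s\frac{w_m}{\sqrt{ms}}\le\frac2s\sum_{m=1}^sw_m .
\end{equation}
This decomposition has up to $s!$ nodes, but it is enough to follow one branch.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}\small
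\begin{center}Algorithm $\z={\rm symmetrize}(\A,\x_1,\ldots,\x_d,\mu)$\qquad(S)\end{center}
1. Sort the unit vectors $\x_j$ so that $w_1\le\cdots\le w_d$. Put $\A_d=\A$ and $\A_{m-1}=\A_m\x_m$ for $m=d,\ldots,2$.

2. Put $\z_1=\x_1$. For $m=2,\ldots,d$, let $\z_m$ maximize
\[
\Phi_m(\z):=|\A_m\z^m|-\mu\sqrt{m/d}\,\|\z\|_1
\]
among the nodes that Lemma \ref{lem:riesz} gives for $\z_{m-1}^{m-1}\x_m$.

3. Return $\z_d$.
\end{minipage}}
\medskip

Step $m$ evaluates a tensor of order $m$ at no more than $m$ points. For $n\ge2$, the algorithm thus uses $O(dn^d)$ arithmetic operations and evaluations of elementary functions. Its input can be, for instance, the output of either algorithm of \cite{my}.

\subsection{Bounds for every order}

\begin{theorem}\label{th:alg}
With $\mu=d\omega/(2\Lambda_d)$, the output of Algorithm {\rm(S)} satisfies
\[
|\A\z^d|-\mu\|\z\|_1\ge\A\x_1\cdots\x_d-\omega\sum_{j=1}^d\|\x_j\|_1 .
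\]
In particular, $C_d\le2\Lambda_d$.
\end{theorem}
\begin{proof}
The maximum over the nodes is at least the mean. By Lemmas \ref{lem:riesz} and \ref{lem:leb},
\[
\Phi_m(\z_m)\ge\Phi_{m-1}(\z_{m-1})-\mu\Lambda_mw_m/\sqrt{md}.
\]
Also $\Phi_1(\z_1)=|\A\x_1\cdots\x_d|-\mu w_1/\sqrt d$. Sum over $m$, and use $\Lambda_m\le\Lambda_d$ and \eqref{eq:sorted}.
\end{proof}

\begin{theorem}\label{th:lower}
$C_d\ge\Lambda_d$ for every $d\ge2$.
\end{theorem}
\begin{proof}
Fix $0<C<\Lambda_d$, and put $\omega=1$, $\mu=d/C$. In $\R^{N+1}$ take $\y=(1,0,\ldots,0)$ and $\x=(0,1,\ldots,1)/\sqrt N$. Let $\z_k=\z(\psi_k)$ be the nodes for $\y^{d-1}\x$, where $\theta=\pi/2$. Define a symmetric tensor by
\[
\mathcal B\z^d={\rm Im}\,(\langle\y,\z\rangle+\ii\langle\x,\z\rangle)^d .
\]
Then $\mathcal B\z_k^d=(-1)^k$, and $|\mathcal B\z^d|<1$ at every unit vector other than the $\pm\z_k$. The $d$ nodes are pairwise nonparallel, so interpolation by a binary form gives a symmetric $\mathcal G$ with $\mathcal G\z_k^d=(-1)^k\mu\phi(\z_k)$.

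Let $\A=t\mathcal B+\mathcal G$ with $t>0$. Since $\phi(\z_k)\ge\sqrt N\sin\psi_k$ and $\sum_kp_k\sin\psi_k=\Lambda_d/d$, evaluating \eqref{eq:mul} at $(\y,\ldots,\y,\x)$ gives
\[
\vm(1)\ge t+\sqrt N\,(\Lambda_d/C-1)-(d-1).
\]
Fix $N$ so large that this is at least $t+1$.

The objective of $\vs(1/C)$ is at most $t|\mathcal B\z^d|+h(\z)$, where $h(\z)=|\mathcal G\z^d|-\mu\phi(\z)$ is continuous and vanishes at the $\pm\z_k$. On the compact part of the sphere where $h\ge1/2$, $|\mathcal B\z^d|$ is therefore bounded away from one. Hence $\vs(1/C)\le t+1/2<\vm(1)$ for large $t$.
\end{proof}

For the next result, let $\beta$ be the angle between unit vectors $\x_1,\x_2$, and put $r_\pm=\|\x_1\pm\x_2\|$. The identity $4\x_1\x_2=(\x_1+\x_2)^2-(\x_1-\x_2)^2$ gives a decomposition with orthogonal nodes $(\x_1\pm\x_2)/r_\pm$ and probabilities $r_\pm^2/4$; a term with $r_\pm=0$ is omitted. As $r_+r_-=2\sin\beta$, its cost is at most
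\begin{equation}\label{eq:two}
\tfrac14(r_++r_-)(w_1+w_2)=\tfrac12\sqrt{1+\sin\beta}\,(w_1+w_2).
\end{equation}

\begin{theorem}\label{th:small}
$C_2=\sqrt2$ and $C_3=5/3$.
\end{theorem}
\begin{proof}
Only the upper bounds remain. For $d=2$ use \eqref{eq:two} and \eqref{eq:reduce}.

For $d=3$, consider Lemma \ref{lem:riesz} with $m=3$, and choose the sign of $\x$ so that $\theta\le\pi/2$. The coefficient $a_k$ of node $k$ satisfies $p_ka_k=\frac29(2\cos\psi_k+\cos3\psi_k)$, with $a_0\ge0\ge a_1,a_2$. Therefore
\[
\E|a|=\frac29\Big(4\cos\frac{\pi-\theta}3+\cos\theta\Big)\le\frac29\Big(2\sqrt3+\frac{|\cos\theta|}3\Big).
\]
Here we used $4\cos(\frac\pi6+\frac t3)\le2\sqrt3-\frac23t\le2\sqrt3-\frac23\sin t$ with $t=\frac\pi2-\theta$.

Label the three vectors so that $g=|\langle\x_1,\x_2\rangle|$ is the largest absolute inner product between two of them. Decompose $\x_1\x_2$ as above and then absorb $\x_3$. The cost is at most $\alpha(w_1+w_2)+\frac59w_3$, where
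\begin{align*}
\alpha&=\frac29\sum_\pm\Big(\frac{\sqrt3}2r_\pm+\frac{|\langle\x_1\pm\x_2,\x_3\rangle|}{12}\Big)\\
&\le\frac29\Big(\sqrt6\Big(1-\frac{g^2}8\Big)+\frac g6\Big)\le\frac29\Big(\sqrt6+\frac1{18\sqrt6}\Big)<\frac59 .
\end{align*}
The first inequality uses $(r_++r_-)^2\le8-2g^2$. So the cost is at most $\frac59W=\kappa_3W$.
\end{proof}

\subsection{The exact constant for large orders}

Four lemmas are needed. The first says that a non-coplanar triple needs mass less than one. Its qualitative version is \cite[Proposition 1.3]{cr}, and the first step of the proof follows that paper.

\begin{lemma}\label{lem:triple}
If unit vectors $\x_1,\x_2,\x_3$ have Gram determinant $\Delta>0$, then $\x_1\x_2\x_3$ has a decomposition of mass at most $1-c\Delta^4$ and cost at most $2W$.
\end{lemma}
\begin{proof}
Let $V$ be their span. Each $\x_j$ has distance at least $\sqrt\Delta$ from the span of the other two. Let $\T$ be a symmetric third-order tensor on $V$ with $|\T\z^3|\le1$ for unit $\z$. By Banach's theorem, $\|\T\bu\bv\|\le1$ for unit $\bu,\bv$. Write $\T\x_1\x_2\x_3=1-\varepsilon$. We claim that $\varepsilon\ge c\Delta^3$. For a subspace $Q$ with orthonormal basis $(\bq_i)$, put ${\rm tr}_Q=\sum_i\T\bq_i^2\in V$; this does not depend on the basis.

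Suppose that unit vectors $\bu,\bv,\bq$ satisfy $\T\bu\bv\bq\ge1-\alpha$ and $\sin^2\angle(\bu,\bv)\ge\Delta$, and let $Q={\rm span}(\bu,\bv)$. We have $\bu\bv=p_0\z_0^2-p_1\z_1^2$ with $\z_0,\z_1$ orthonormal, $p_0+p_1=1$ and $p_0p_1\ge\Delta/4$. So $\T\z_0^2\bq$ and $-\T\z_1^2\bq$ are both at least $1-4\alpha/\Delta$. Two facts follow.
\begin{itemize}
\item[(i)] Both $\T\z_0^2$ and $-\T\z_1^2$ are within $\sqrt{8\alpha/\Delta}$ of $\bq$. Thus ${\rm tr}_Q=O(\sqrt{\alpha/\Delta})$.
\item[(ii)] For any unit $\bw=s\z_0+t\z_1$, the vector $\bw'=s\z_0-t\z_1$ satisfies $\T\bw\bw'\bq\ge1-4\alpha/\Delta$.
\end{itemize}

Every plane $Q\subset V$ containing $\x_3$ contains a unit vector $\bw\in{\rm span}(\x_1,\x_2)$. Apply (ii) to $(\x_1,\x_2,\x_3)$ and then (i) to $(\bw,\x_3,\bw')$. This gives ${\rm tr}_Q=O(\rho)$, where $\rho=\sqrt\varepsilon/\Delta$. In other words, with $\bh=-\T\x_3^2$,
\[
\T\bu^2=\bh+O(\rho)\qquad\text{for every unit }\bu\in V\text{ orthogonal to }\x_3 .
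\]
Complete $\x_3$ to an orthonormal basis $\x_3,\bu,\bv$. Comparing $(\bu\pm\bv)/\sqrt2$ gives $\T\bu\bv=O(\rho)$. Hence $\langle\bh,\bv\rangle=\T\bu^2\bv+O(\rho)=O(\rho)$, and likewise $\langle\bh,\bu\rangle=O(\rho)$. So ${\rm tr}_V=\bh+O(\rho)$ is within $O(\rho)$ of the line $\R\x_3$.

By symmetry, ${\rm tr}_V$ is also within $O(\rho)$ of $\R\x_1$. Therefore ${\rm tr}_V$ and $\bh$ are $O(\rho/\sqrt\Delta)$. The same bound then holds for $\T\x_3^2$, $\T\bu^2$, $\T\bv^2$ and $\T\bu\bv$, and so for every entry of $\T$ in this basis. Thus $1-\varepsilon=O(\sqrt\varepsilon\,\Delta^{-3/2})$, which proves the claim.

By the separation theorem, $\x_1\x_2\x_3$ has a decomposition of mass at most $1-c\Delta^3$ with nodes in $V$. A unit vector $\sum_jt_j\x_j$ has $|t_j|\le\Delta^{-1/2}$, so the cost is at most $\Delta^{-1/2}W$. Take $\Delta$ times this decomposition plus $1-\Delta$ times the one in the proof of Theorem \ref{th:small}.
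\end{proof}

The second lemma trades a little mass for a large reduction in cost. It uses the standard device of multiplying by a localizing kernel.

\begin{lemma}\label{lem:trunc}
Let $\y,\x$ be unit vectors, $m\ge2$, and let $1\le r\le m$ be an integer. Then $\y^{m-1}\x$ has a decomposition of mass at most $1+r/m$ and cost at most
\[
(1+2r/m)\,\phi(\y)+O\big(m^{-1}\log(2m/r)\big)\,\phi(\x).
\]
\end{lemma}
\begin{proof}
We may assume $\x\ne\pm\y$. Put $M=m+r$, and define a unit vector $\x'$ and a number $0<R\le M/m$ by
\[
R\x'=\cos\theta\,\y+\tfrac Mm\sin\theta\,\y^\perp=\tfrac Mm\x-\tfrac rm\cos\theta\,\y .
\]
The kernel $D(\psi)=\frac{\sin(r+1)\psi}{(r+1)\sin\psi}$ is a form of degree $r$ in $(\cos\psi,\sin\psi)$, with $D(0)=1$, $D'(0)=0$ and $|D|\le1$. For any symmetric $\T$ of order $m$, let $f(\psi)=\T\z(\psi)^m$. Write $f(\psi)D(\psi)=\T'\z(\psi)^M$ with $\T'$ symmetric. Then
\[
\T\y^{m-1}\x=f(0)\cos\theta+f'(0)\sin\theta/m=R\,\T'\y^{M-1}\x' .
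\]
Let $p_k,\psi_k,b_k$ be the data of Lemma \ref{lem:riesz} for $\y^{M-1}\x'$. As $\T$ is arbitrary,
\[
\y^{m-1}\x=R\sum_k(-1)^kp_kD(\psi_k)\z(\psi_k)^m .
\]
The mass is at most $R$. The cost is at most $R\phi(\y)+B\phi(R\x')$, where $B=\sum_kp_kb_k|D(\psi_k)|$ and $\phi(R\x')\le2\phi(\x)+\frac rm\phi(\y)$.

We have $p_kb_k=|\sin M\psi_k|/(M^2\sin\psi_k)\le1/M$, so $B\le1$. Also $\sin\psi_k\ge2j/M$ with $j=\min\{k,M-1-k\}$. Hence
\[
B\le\frac2M+\frac1M\sum_{j\ge1}\frac1j\min\Big\{1,\frac m{jr}\Big\}=O\big(m^{-1}\log(2m/r)\big).\qedhere
\]
\end{proof}

The third lemma shows that a large block of equal factors is cheap to absorb.

\begin{lemma}\label{lem:block}
Let $\y,\x$ be unit vectors, $1\le s<m$ and $\gamma=s/m$. Then $\y^{m-s}\x^s$ has a decomposition of mass one and cost at most $\sqrt{1-\gamma}\,\phi(\y)+O(\gamma\log(2/\gamma))\,\phi(\x)$.
\end{lemma}
\begin{proof}
Again assume $\x\ne\pm\y$. The sequential decomposition has nodes $\z(\psi)=a\y+b\x$, and $\E a^2=1-\gamma$ by \eqref{eq:seq}. It remains to bound $\E|b|=\E|\sin\psi|/\sin\theta$. Comparing coefficients of $\zeta^{m-l}\bar\zeta^l$ gives
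\[
\E\,\sigma e^{\ii(m-2l)\psi}=\E\,e^{\ii(s-2H_l)\theta},\qquad0\le l\le m,
\]
where $H_l$ counts the elements of $\{1,\ldots,s\}$ in a uniformly random $l$-subset of $\{1,\ldots,m\}$. The case $l=0$ forces $\sigma e^{\ii m\psi}=e^{\ii s\theta}$ at every node. Consequently, for $l\le m$,
\[
\E\sin^2l\psi=\E\sin^2(H_l\theta)\le\E H_l^2\,\sin^2\theta\le(l\gamma+l^2\gamma^2)\sin^2\theta .
\]
For $l=qm+l'$ with $0\le l'<m$, we have $|\sin l\psi|\le qs\sin\theta+|\sin l'\psi|$. So the last bound holds for all $l$ after multiplication by $2$. Now use the Fourier series
\[
|\sin\psi|=\frac8\pi\sum_{l\ge1}\frac{\sin^2l\psi}{4l^2-1}.
\]
Apply the bound for $l\le1/(\gamma\sin\theta)$, and use $\sin^2l\psi\le1$ for larger $l$. This gives $\E|b|=O\big(\gamma+\gamma\sin\theta\log\frac2{\gamma\sin\theta}\big)=O(\gamma\log(2/\gamma))$.
\end{proof}

The last lemma says that two factors absorbed together cannot both be extremal.

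\begin{lemma}\label{lem:pair}
Let $m$ be sufficiently large, and let $\y,\x_1,\x_2$ be unit vectors with $w_1\ge w_2$. Then $\y^{m-2}\x_1\x_2$ has a decomposition of mass at most one and cost at most
\[
\phi(\y)+\kappa_m\big(w_1+(1-c\Lambda_m^{-2})w_2\big).
\]
\end{lemma}
\begin{proof}
Put $g_j=|\langle\y,\x_j\rangle|$. Absorb $\x_2$ by Lemma \ref{lem:riesz}, obtaining a node $\z'$, and then absorb $\x_1$. We have $\E\langle\z',\x_1\rangle^2\ge g_1^2/2$ and $\kappa_{m-1}\le(1+2/m)\kappa_m$. By Lemma \ref{lem:leb}, $L_k(\theta)\le\Lambda_k(1-\frac14\cos^2\theta)$ whenever $\Lambda_k\ge12$. So the cost is at most
\begin{equation}\label{eq:route}
\phi(\y)+\kappa_m\big[(1-g_1^2/8)w_1+(1+2/m-g_2^2/8)w_2\big].
\end{equation}

We claim that when $\x_1=\x_2=\bu$, this decomposition has cost at most
\begin{equation}\label{eq:square}
\phi(\y)+(2\kappa_m-c_1/m)\,\phi(\bu)
\end{equation}
for an absolute $c_1>0$. If $|\langle\y,\bu\rangle|\ge1/2$, this follows from \eqref{eq:route}. Otherwise the angle $\theta$ between $\y$ and $\bu$ lies in $[\pi/3,2\pi/3]$. Write $\z'=a'\y+b'\bu$, so that the final node is
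\[
a\z'+b\bu=aa'\y+(ab'+b)\bu .
\]
Here $\E|aa'|\le1$ and $\E|ab'|+\E|b|\le\kappa_{m-1}+\kappa_m\le2\kappa_m+o(1/m)$. Consider the event that the first step takes its node $0$ and the second takes its node $m-1$. The second step then has angle $\theta'=\theta-\theta/(m-1)$, and the two values of $\psi$ are $\theta/(m-1)$ and $\pi-(\pi-\theta')/m$. The event has probability at least $c$, and on it \eqref{eq:ab} gives $b,b'\ge c/m$ and $a=-1+O(1/m)$. Thus $|ab'+b|\le|ab'|+|b|-c/m$ on this event, which proves \eqref{eq:square}.

Now put $\delta=c_1/(8\Lambda_m)$, and let $\beta$ be the angle between $\x_1$ and $\x_2$.

\emph{Case 1: $\max\{g_1,g_2\}\ge\delta$.} Since $w_1\ge w_2$ and $1/m=o(\delta^2)$, \eqref{eq:route} suffices.

\emph{Case 2: $\sin\beta\le3\delta$.} Decompose $\x_1\x_2$ as in \eqref{eq:two} and substitute \eqref{eq:square}. The cost is at most $\phi(\y)+(1-4\delta)(1+2\delta)\kappa_m(w_1+w_2)$, which suffices.

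\emph{Case 3: neither holds.} The Gram determinant of $\y,\x_1,\x_2$ is at least $\sin^2\beta-(g_1+g_2)^2\ge\delta^2$. By Lemma \ref{lem:triple}, $\y\x_1\x_2$ has a decomposition of mass at most $1-\eta$, where $\eta=c\delta^8$, and cost at most $2(\phi(\y)+w_1+w_2)$. For each node $\bu$, decompose $\y^{m-3}\bu^3$ by three applications of Lemma \ref{lem:trunc} with $r=\lfloor\eta m/20\rfloor$. This gives mass at most $1+\eta/2$ and cost at most $(1+\eta/2)\phi(\y)+\tau\phi(\bu)$, with $\tau=O(m^{-1}\log\log m)$. After substitution, the mass is at most one and the cost is at most
\[
(1-\eta/2+2\tau)\,\phi(\y)+2\tau(w_1+w_2).
\]
For large $m$ we have $4\tau\le\min\{\eta,\kappa_m\}$, and the lemma follows.
\end{proof}

\begin{theorem}\label{th:large}
$C_d=\Lambda_d$ for all sufficiently large $d$.
\end{theorem}
\begin{proof}
By Theorem \ref{th:lower} and \eqref{eq:reduce}, it suffices to decompose any product $\x_1\cdots\x_d$ of unit vectors with mass one and cost at most $\kappa_dW$. Put $\ell=\log d$. Choose a maximal family of disjoint triples of factors, each with Gram determinant at least $\ell^{-4}$, and let $t$ be its size.

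Suppose first that $t\ge\sqrt d$. Apply Lemma \ref{lem:triple} to each triple and expand the product. Each term is a multiple of a product of $d$ unit vectors, in which the node of each triple occurs three times. Sort these vectors and apply \eqref{eq:seq} and \eqref{eq:sorted}. The result has mass at most one and cost at most
\[
12\,(1-c\ell^{-16})^{t-1}\kappa_dW=o(\kappa_dW).
\]
Padding with a factor of least $\ell_1$ norm adds at most $W/d=o(\kappa_dW)$, so this case is settled. Assume from now on that $t<\sqrt d$.

\emph{Step 1: grouping.} The factors outside the chosen triples can be partitioned into $O(\ell)$ classes such that $\sin\angle(\x_i,\x_j)=O(1/\ell)$ within each class. This is clear if all these sines are at most $1/\ell$. Otherwise take a pair with sine greater than $1/\ell$. By maximality, every other such factor is within $1/\ell$ of the plane of this pair. Now cut the unit circle of that plane into arcs of length at most $1/\ell$.

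Call a class large if it has at least $d\ell^{-4}$ members. Let $I$ index the factors in large classes, let $J$ index all other factors, and split $W=W_I+W_J$ accordingly. Then $s:=|J|=O(d\ell^{-3})$ and $|I|\ge d/2$.

\emph{Step 2: the large classes.} Let the $i$-th large class have $s_i$ members of total $\ell_1$ norm $W_i$, and take its sorted sequential decomposition. The first identity of \eqref{eq:seq} gives $\E\sin^2\theta_m=O(\ell^{-2})$ at every step. Hence $\E L_m(\theta_m)=O(1)$ by Lemma \ref{lem:leb}, and the cost is $O(W_i/s_i)$ by \eqref{eq:sorted}.

Merge these decompositions one by one, starting with the largest class and applying Lemma \ref{lem:block} to each pair of nodes. Put $m_i=s_1+\cdots+s_i$, so that $m_i\ge cd/\ell$ and $m_i/s_i\le\ell^4$. The cost $K_i$ after $i$ classes satisfies, with $m_0=K_0=0$,
\[
\sqrt{m_i}\,K_i\le\sqrt{m_{i-1}}\,K_{i-1}+O(\log\ell)\,W_i/\sqrt{m_i}.
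\]
So $\prod_{j\in I}\x_j$ has a decomposition of mass one and cost
\[
O(\sqrt\ell\log\ell)\,W_I/d\le\tfrac12\kappa_dW_I .
\]

\emph{Step 3: the remaining factors.} Relabel so that $J=\{1,\ldots,s\}$ and $w_1\ge\cdots\ge w_s$. If $s$ is odd, first absorb $\x_s$ by Lemma \ref{lem:riesz}. Then absorb the pairs $\ldots,(\x_3,\x_4),(\x_1,\x_2)$ in this order by Lemma \ref{lem:pair}. The mass stays at most one, and each substitution multiplies the earlier cost by at most one.

Every degree $m$ that occurs satisfies $\kappa_m\le(1+\varepsilon)\kappa_d$, where $\varepsilon=s/(d-s)=O(\ell^{-3})$. The coefficient of $w_1$ in the added cost is at most $\kappa_d$, since $\x_1$ is absorbed in degree $d$. The coefficient of $w_j$ is at most $(1+\varepsilon)\kappa_d$ for odd $j\ge3$. For even $j$ it is at most
\[
(1+\varepsilon)(1-c\ell^{-2})\kappa_d\le(1-\varepsilon)\kappa_d .
\]
As $w_{2i+1}\le w_{2i}$, the added cost is at most $\kappa_dW_J$.

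Finally, pad with a factor of least $\ell_1$ norm in $I$. This adds at most $2W_I/d\le\frac12\kappa_dW_I$. The total cost is at most $\kappa_dW$.
\end{proof}

\begin{remark}\rm
The upper bounds use only that $\phi$ is a seminorm, so they also cover structured penalties such as the fused lasso. They can be read as a polynomial inequality with a curved majorant; see \cite{mss} for univariate inequalities of this kind. Let $\phi$ be any seminorm and $\lambda\in\R$. If $|\A\z^d|\le\lambda+\phi(\z)$ on the unit sphere, then
\[
|\A\x_1\cdots\x_d|\le\lambda+\frac{\Lambda_d}d\sum_{j=1}^d\phi(\x_j)
\]
for all unit $\x_j$, provided $d\in\{2,3\}$ or $d\ge d_0$. With $2\Lambda_d$ in place of $\Lambda_d$, it holds for all $d$. The case $\phi=0$ is Banach's theorem.
\end{remark}

\section{Examples}\label{sec:ex}

We first show that the parameter has to change. Let $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $0<\omega\le1$. The two coordinate vectors are optimal for \eqref{eq:mul}, so $\vm(\omega)=1-2\omega$. For unit $\z$ we have $|\z^\top A\z|=\|\z\|_1^2-1$, which gives $\vs(\omega)=1-2\sqrt2\,\omega$. Hence $\vs(\omega)<\vm(\omega)=\vs(\omega/\sqrt2)$.

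Next, the result is specific to penalties: an $\ell_1$ constraint cannot be relaxed by a constant factor to the same effect. Take $\y,\x\in\R^{N+1}$ from the proof of Theorem \ref{th:lower}, and let
\[
A=\y\y^\top-2\x\x^\top,\qquad\x_\pm=\sqrt{1-1/N}\,\y\pm\x/\sqrt N .
\]
Then $\|\x_\pm\|_1\le2$ and $\x_+^\top A\x_-=1+1/N$. But a unit $\z$ with $|\z^\top A\z|>1$ must satisfy $\langle\x,\z\rangle^2>1/2$, and so $\|\z\|_1>\sqrt{N/2}$.

Finally, the factor $\Lambda_d$ is caused by penalizing the modes separately. Replace the penalty in \eqref{eq:mul} by the group penalty $\omega\sqrt d\sum_i(\sum_j\x_j(i)^2)^{1/2}$, which has the same restriction \eqref{eq:sym}. By \eqref{eq:seq} and Jensen's inequality,
\[
d\,\E\|\z\|_1\le\sqrt d\sum_i\Big(\sum_j\x_j(i)^2\Big)^{1/2}.
\]
So this model always has a symmetric maximizer, with no change of parameter.

\section{Conclusions}\label{sec:con}

Banach's theorem extends to the $\ell_1$-regularized model at the price of a logarithmic reduction of the regularization parameter. The best reduction factor is the Lebesgue constant $\Lambda_d$ for $d=2$, $d=3$ and $d\ge d_0$, and Algorithm (S) achieves $2\Lambda_d$ for every order. We have not computed $d_0$, and the value given by the proof would be very large. For $4\le d<d_0$ we have proved only $\Lambda_d\le C_d\le2\Lambda_d$; we conjecture that $C_d=\Lambda_d$ there as well.

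\begin{thebibliography}{99}
\bibitem{allen} G.~I. Allen. Sparse higher-order principal components analysis. In {\em AISTATS}, pages 27--36, 2012.
\bibitem{banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. {\em Studia Math.}, 7:36--44, 1938.
\bibitem{cr} D.~Carando and J.~T. Rodr\'iguez. Symmetric multilinear forms on Hilbert spaces: where do they attain their norm? arXiv:1810.09373, 2018.
\bibitem{chlz} B.~Chen, S.~He, Z.~Li, and S.~Zhang. Maximum block improvement and polynomial optimization. {\em SIAM J. Optim.}, 22:87--107, 2012.
\bibitem{cs} J.~G. van der Corput and G.~Schaake. Ungleichungen f\"ur Polynome und trigonometrische Polynome. {\em Compositio Math.}, 2:321--361, 1935.
\bibitem{friedland} S.~Friedland. Best rank one approximation of real symmetric tensors can be chosen symmetric. {\em Front. Math. China}, 8:19--40, 2013.
\bibitem{hlz} S.~He, Z.~Li, and S.~Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. {\em Math. Program.}, 125:353--383, 2010.
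\bibitem{kellogg} O.~D. Kellogg. On bounded polynomials in several variables. {\em Math. Z.}, 27:55--64, 1928.
\bibitem{my} X.~Mao and Y.~Yang. Practical approximation algorithms for $\ell_1$-regularized sparse rank-$1$ approximation to higher-order tensors. arXiv:2207.07383, 2022.
\bibitem{mss} G.~A. Mu\~noz-Fern\'andez, V.~M. S\'anchez, and J.~B. Seoane-Sep\'ulveda. Estimates on the derivative of a polynomial with a curved majorant using convex techniques. {\em J. Convex Anal.}, 17:241--252, 2010.
\bibitem{pst} A.~Pappas, Y.~Sarantopoulos, and A.~Tonge. Norm attaining polynomials. {\em Bull. London Math. Soc.}, 39:255--264, 2007.
\bibitem{riesz} M.~Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. {\em Jahresber. Deutsch. Math.-Verein.}, 23:354--368, 1914.
\bibitem{rivlin} T.~J. Rivlin. {\em The Chebyshev Polynomials}. Wiley, 1974.
\bibitem{zlq} X.~Zhang, C.~Ling, and L.~Qi. The best rank-1 approximation of a symmetric tensor and related spherical optimization problems. {\em SIAM J. Matrix Anal. Appl.}, 33:806--821, 2012.
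\end{thebibliography}

\end{document}
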